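# CYCLIC C-STATIONARITY AND THE LIMITS OF A TRUST-REGION FILTER-SQP METHOD FOR MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region filter-SQP method of Hao and Liu takes one SQP step on the Scholtes relaxation and then multiplies the relaxation parameter by $\xi$. Its limit points are studied with the stopping tolerance set to zero. If the filter constant satisfies $\beta>\max\{4/9,\xi\}$, there is a program satisfying MPEC-MFCQ on which the method converges to a point that is neither C- nor A-stationary. For suitable initial parameters this happens from an open set of starting points, with bounded Hessian approximations or with the exact Lagrangian Hessian. A weaker condition, the existence of a *cycle* of multipliers, holds at all limit points without a constraint qualification, provided that the Hessians are bounded, the steps tend to zero, the radii stay away from zero and restoration occurs finitely often. The condition is nearly sharp. If $\beta>\max\{4/9,\xi^{2/3}\}$, every polytope with a cycle in its interior is a coordinate projection of the multiplier set at a limit of the method, run with zero Hessians on a suitable program.

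*2020 Mathematics Subject Classification.* Primary: 90C33, 90C55; Secondary: 65K05.

*Key words and phrases.* Linear complementarity constraints, filter-SQP, Scholtes relaxation, C-stationarity, counterexample.

## 1. Introduction.

This paper concerns the mathematical program with linear complementarity constraints (MPLCC)

$$
\min\ f(x,y)\quad\text{s.t.}\quad z=(x,y,w)\in L,\qquad 0\le w\perp y\ge0, \tag{P}
$$

where $f$ is twice continuously differentiable, $y,w\in\mathbb R^m$, and

$$
L=\{z\mid Cx+Dy\le r,\ \ Ax+By=b,\ \ Nx+My-w=q\}.
$$

Scholtes [17] relaxed the orthogonality in (P) to $y_iw_i\le\tau$. He proved that, under MPEC-LICQ, limits of KKT points of the relaxed problems are C-stationary as $\tau\to0$. Hoheisel, Kanzow and Schwartz [6] weakened the assumption to MPEC-MFCQ. Kanzow and Schwartz [7] showed that the conclusion survives KKT residuals of size $o(\tau)$, whereas several other relaxations then give only weak stationarity. See [15] for a recent survey.

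Liu, Perakis and Sun [10] proposed an SQP method that reduces $\tau$ from step to step, without solving the relaxed problems. Hao and Liu [5] combined this idea with a trust region and the filter of Fletcher and Leyffer [3]. Theorem 3.9(2) of [5] asserts that accumulation points are strongly stationary if MPEC-MFCQ holds and restoration occurs finitely often. Even a minimizer need not be strongly stationary under MPEC-MFCQ [16, Example 3]. In view of [6, 7], the natural repair would be to assert C-stationarity. We show that this is also false.

Other failures of algorithms for complementarity constraints are known. Leyffer [8] showed that the penalty interior-point algorithm can converge to a nonstationary point. SQP applied with $\tau=0$ converges fast near strongly stationary points under suitable assumptions [4], but Leyffer and Munson [9] observed that it can converge to a point with a feasible descent direction; see also [13]. The limit in that example is still M-stationary, hence C-stationary. Methods that keep the complementarity constraints in their subproblems have stronger guarantees [1, 9, 12, 14].

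Our starting point is that a step of the method does not impose the C-stationarity sign condition on its multiplier. It imposes a sign relation between this multiplier and the next one. C-stationarity means that some multiplier is related to itself, but the relation may have longer cycles. We obtain three results, all with stopping tolerance zero.

1. Suppose that the Hessians are bounded, the steps tend to zero, the radii stay away from zero and restoration occurs finitely often. Then the multiplier set of every accumulation point contains a cycle (Theorem 3.4).

2. Let $\beta>\max\{4/9,\xi\}$ and $p\ge5$. There is an MPLCC with $m=2p$, $M=I$ and MPEC-MFCQ at every feasible point on which, for suitable initial parameters, the method converges from an open set to a point that is neither C- nor A-stationary. The shortest cycle there has length $p$. The objective may be linear or strongly convex. Exact Lagrangian Hessians are allowed, and so is $\tau\equiv0$ under a standard convention on multipliers (Theorem 4.4).

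3. Let $\beta>\max\{4/9,\xi^{2/3}\}$. Every polytope with a cycle in its interior is a coordinate projection of the multiplier set at a point that attracts an open set of starting points, for a suitable program, suitable initial parameters and zero Hessians (Theorem 5.2).

The values $\beta=0.99$ and $\xi=0.1$ used in [5] satisfy both restrictions. Stationarity conditions involving more than one multiplier have appeared before, for instance the Q-stationarity of Benko and Gfrerer [2]. We have not found the cyclic condition in the literature.

We write $u=(y,w)$ and call $u_i=(y_i,w_i)$ the $i$th *pair*. If $\alpha$ is one of the $2m$ coordinates of $u$, then $\bar\alpha$ is the other coordinate of the same pair. The norm $\|\cdot\|$ is the maximum norm, and $\mathcal N(z)$ is the normal cone of $L$ at $z$. Gradients are taken with respect to $z$, and vector inequalities are componentwise. The letters naming the data of $L$, except $M$, are reused below.

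Section 2 recalls the algorithm and defines cycles. Sections 3, 4 and 5 prove the three results in turn.

## 2. The algorithm and cycles of multipliers.

Linearizing $yw\le\tau$ at a pair $\bar u=(\bar y,\bar w)\ge0$ gives the set

$$
T(\bar u,\tau)=\{(y,w)\ge0\mid \bar wy+\bar yw\le\tau+\bar y\bar w\}. \tag{1}
$$

We call the last inequality the *product constraint*. Let $\mathcal G=\{z\in L\mid u\ge0\}$. At $z^k\in\mathcal G$, with $g^k=\nabla f(z^k)$ and a symmetric matrix $H^k$, the subproblem of [5] is

$$
\begin{aligned}
\min\quad &q(d)=(g^k)^Td+\tfrac12d^TH^kd\\
\text{s.t.}\quad &z^k+d\in L,\quad u_i^k+du_i\in T(u_i^k,\tau_k)\ \ (i=1,\dots,m),\quad\|d\|\le\delta_k.
\end{aligned}\tag{QP$_k$}
$$

A trial point $z=z^k+d$ of iteration $k$ is assigned the violation $h=\sum_i(y_iw_i-\tau_k)_+$. If it is accepted, its values $(f,h)$ become $(f^{k+1},h^{k+1})$. Initially $h^0=\sum_i(y_i^0w_i^0-\tau_0)_+$. The trial point is *acceptable* to $(f^j,h^j)$ if

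$$
f+\gamma h\le f^j\quad\text{or}\quad h\le\beta h^j. \tag{2}
$$

Put $\Delta q=-q(d)$ and $\Delta f=f(z^k)-f(z^k+d)$.

**Algorithm 2.1.** (Algorithm 2.4 of [5] with tolerance zero)

**Step 0.** Choose $\xi,\sigma\in(0,1)$, $0<\gamma<\beta<1$, $z^0\in\mathcal G$, $\tau_0\ge0$ and $\delta_0>0$. The filter consists of $(-\infty,\bar h)$, where $h^0\le\beta\bar h$.

**Step 1.** Solve (QP$_k$). If it is inconsistent, call the restoration phase of [5]. If $d=0$, keep the current point and go to Step 3.

**Step 2.** Suppose that the trial point is acceptable to $(f^k,h^k)$ and to all filter entries.

- If $\Delta q\le0$, accept it, enter $(f^k,h^k)$ in the filter, delete dominated entries and keep the radius.
- If $\Delta f\ge\sigma\Delta q>0$, accept it and double the radius.

If the trial point is not accepted in one of these two ways, halve the radius and return to Step 1.

**Step 3.** Set $\tau_{k+1}=\xi\tau_k$, choose $H^{k+1}$, increase $k$ and go to Step 1.

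We consider infinite runs, and the details of restoration will not be needed. With a positive tolerance, the method of [5] eventually freezes $\tau_k$, so its limits need not be feasible for (P). For $\tau_0=0$, Algorithm 2.1 is a filter-SQP method applied directly to the constraints $y_iw_i\le0$.

For a feasible point $z^*$ of (P), let $\mathcal D^*=\{i\mid u_i^*=0\}$. The multiplier set of $z^*$ is the polyhedron

$$
\Lambda(z^*)=\{\nu\in\mathbb R^{2m}\mid(0,\nu)-\nabla f(z^*)\in\mathcal N(z^*),\ \ \nu_\alpha=0\text{ whenever }u^*_\alpha>0\}.
$$

We write $\nu_i=(\zeta_i,\omega_i)$ for the components belonging to $(y_i,w_i)$.

**Definition 2.2.** A feasible point $z^*$ is *weakly stationary* if $\Lambda(z^*)\ne\emptyset$. It is *strongly stationary*, *C-stationary* or *A-stationary* if some $\nu\in\Lambda(z^*)$ satisfies, respectively,

$$
\nu_i\ge0,\qquad\zeta_i\omega_i\ge0,\qquad\text{or}\qquad\max\{\zeta_i,\omega_i\}\ge0
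$$

for all $i\in\mathcal D^*$.

MPEC-LICQ and MPEC-MFCQ mean LICQ and MFCQ for the program in which complementarity is replaced by fixing all vanishing coordinates of $u^*$ at zero. The definition in [5] asks instead for MFCQ on each branch of (P). Our examples satisfy both versions.

**Definition 2.3.** Let $J$ be a set of pairs. We write $\nu\to\nu'$ *on* $J$ if, for every coordinate $\alpha$ of a pair in $J$,

$$
\nu_\alpha>0\quad\Longrightarrow\quad\nu'_{\bar\alpha}\ge0. \tag{3}
$$

A *cycle of length* $p$ on $J$ is a sequence with $\nu^1\to\nu^2\to\cdots\to\nu^p\to\nu^1$ on $J$. A feasible point $z^*$ is *cyclically C-stationary* if $\Lambda(z^*)$ contains a cycle on $\mathcal D^*$.

The relation $\nu\to\nu$ says that $\zeta_i\omega_i\ge0$ for all $i\in J$. Thus C-stationarity is the existence of a cycle of length one.

## 3. Global convergence.

The results of this section rest on the following conditions.

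**Assumption A.**

(1) For all large $k$, $z^k\in\mathcal G$ and $z^{k+1}=z^k+d^k$, where $d^k$ is a KKT point of (QP$_k$) with $\|d^k\|<\delta_k$.

(2) $d^k\to0$ and $H^kd^k\to0$.

(3) $\tau_k\to0$, and $\tau_{k+1}\ge\xi\tau_k\ge0$ for all large $k$, where $\xi\in(0,1)$.

A run of Algorithm 2.1 satisfies Assumption A if $\{H^k\}$ is bounded, $d^k\to0$, $\inf_k\delta_k>0$ and restoration occurs finitely often. We discard the initial iterations in which (1) or (3) fails.

Let $\lambda_i^k\ge0$ and $\mu_\alpha^k\ge0$ be the multipliers of the product constraints and the nonnegativity constraints in (QP$_k$). When the trust region is inactive, the KKT conditions give

$$
(0,\nu^k)-g^k-H^kd^k\in\mathcal N(z^{k+1}),\qquad
\nu_\alpha^k=\mu_\alpha^k-\lambda_i^ku_{\bar\alpha}^k,\qquad
\mu_\alpha^ku_\alpha^{k+1}=0, \tag{4}
$$

where $\alpha$ belongs to pair $i$.

**Lemma 3.1.** *If $\nu_\alpha^k>0$, then $u_\alpha^{k+1}=0$. Moreover, $\nu^k\to\nu^{k+1}$ on all pairs.*

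*Proof.* If $\nu_\alpha^k>0$, then $\mu_\alpha^k>0$ and hence $u_\alpha^{k+1}=0$. It follows that $\nu_{\bar\alpha}^{k+1}=\mu_{\bar\alpha}^{k+1}\ge0$. ∎

The product constraint is equivalent to $y_i^{k+1}w_i^{k+1}\le\tau_k+dy_i^k\,dw_i^k$. Therefore every accumulation point $z^*$ is feasible. Fix one. The arguments below use only that $L$ is a polyhedron, so we may exchange the names within pairs and assume $w^*=0$.

Put $I=\{i\mid y_i^*>0\}$. Call step $k$ *exceptional* if $\lambda_i^kw_i^k>0$ and $w_i^{k+1}=0$ for some $i\in I$.

**Lemma 3.2.** *Under Assumption A there is a neighborhood $U$ of $z^*$ such that, if $z^k,\dots,z^{l+1}\in U$, at most $m$ of the steps $k,\dots,l$ are exceptional.*

*Proof.* Choose $c>0$ and $U$ so that, for $i\in I$, the values of $y_i$ on $U$ are at least $c$ and differ by less than $\xi c/2$. Fix $i\in I$ and consider the inequality

$$
w_i^t\le2\tau_t/(\xi c). \tag{5}
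$$

If (5) holds at a step $t\in\{k,\dots,l\}$, the product constraint gives

$$
cw_i^{t+1}\le y_i^tw_i^{t+1}\le\tau_t-w_i^t\,dy_i^t\le2\tau_t\le2\tau_{t+1}/\xi.
$$

So (5) persists. It also holds right after a step that is exceptional for $i$.

On the other hand, if step $t$ is exceptional for $i$, the product constraint is active. Then $w_i^t\,dy_i^t=\tau_t$ with $w_i^t>0$, and (5) fails at $t$. Hence each $i$ accounts for at most one exceptional step. ∎

We say that $\bar\nu$ *conforms* to $\nu$ on a set of pairs if every nonzero component of $\bar\nu$ on these pairs has the same sign as the corresponding component of $\nu$.

**Lemma 3.3.** *Let Assumption A hold. Suppose that $z^k\to z^*$ along a subsequence of nonexceptional steps on which the sign pattern of $\nu^k$ is constant. Then some $\bar\nu\in\Lambda(z^*)$ conforms to these $\nu^k$ on $\mathcal D^*$.*

*Proof.* Pass to a further subsequence on which $y_i^k,y_i^{k+1}>0$ for $i\in I$ and the constraints of $L$ active at $z^{k+1}$ do not change. These constraints are also active at $z^*$. Thus $\mathcal N(z^{k+1})$ is a fixed cone $\mathcal N\subseteq\mathcal N(z^*)$.

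For $i\in I$ we have $\zeta_i^k=-\lambda_i^kw_i^k\le0$. Let $I_-=\{i\in I\mid\zeta_i^k<0\}$. Since the steps are not exceptional, $w_i^{k+1}>0$ for $i\in I_-$. Hence

$$
\nu_i^k=-\pi_i^k\,(w_i^k/y_i^k,\ 1),\qquad\pi_i^k=\lambda_i^ky_i^k>0\qquad(i\in I_-).
$$

Let $S$ be the cone of vectors that vanish on the pairs in $I_-$ and conform to $\nu^k$ on the other pairs. The cone $\mathcal K=(\{0\}\times S)-\mathcal N$ is polyhedral, hence closed. Writing $e(\cdot)$ for coordinate vectors, we get from (4)

$$
g^k+H^kd^k+\sum_{i\in I_-}\pi_i^k\Big(e(w_i)+\frac{w_i^k}{y_i^k}e(y_i)\Big)\in\mathcal K. \tag{6}
$$

Fix one index $l$ of the subsequence and put $v=z^{l+1}-z^*$. The cone $\mathcal N$ is orthogonal to $v$. A vector in $S$ is nonzero only where $u_\alpha^*=0$, and by Lemma 3.1 it is positive only where $u_\alpha^{l+1}=0$. So every element of $\mathcal K$ has a nonpositive inner product with $v$.

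Suppose that $\{\pi^k\}$ is unbounded. Divide (6) by $\|\pi^k\|$ and pass to the limit along a subsequence. This gives $\sum_{i\in I_-}\bar\pi_ie(w_i)\in\mathcal K$ with $0\ne\bar\pi\ge0$. The inner product of this vector with $v$ is $\sum\bar\pi_iw_i^{l+1}>0$, a contradiction.

Hence $\pi^k\to\pi$ along a subsequence. By (6), there is $\nu\in S$ with

$$
(0,\nu)-\sum_{i\in I_-}\pi_ie(w_i)-\nabla f(z^*)\in\mathcal N.
$$

Replacing $\nu_i$ by $(0,-\pi_i)$ for $i\in I_-$ gives the required $\bar\nu$. ∎

**Theorem 3.4.** *Under Assumption A, every accumulation point $z^*$ of $\{z^k\}$ is cyclically C-stationary, with a cycle of length at most $4^{|\mathcal D^*|}$.*

*Proof.* Let $z^{k_l}\to z^*$ and $R=4^{|\mathcal D^*|}+1$. Since $d^k\to0$, also $z^{k_l+t}\to z^*$ for every fixed $t$.

Divide the $(m+1)R$ steps after $k_l$ into $m+1$ consecutive blocks of length $R$. By Lemma 3.2, for large $l$ one block has no exceptional step. After shifting and passing to a subsequence, we may assume that the steps $k_l+t$, $1\le t\le R$, are nonexceptional and that the sign pattern of $\nu^{k_l+t}$ does not depend on $l$.

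Lemma 3.3 supplies conforming multipliers $\bar\nu^1,\dots,\bar\nu^R\in\Lambda(z^*)$. Relation (3) passes to conforming vectors, so Lemma 3.1 gives $\bar\nu^t\to\bar\nu^{t+1}$ on $\mathcal D^*$. For some $t<t'$, the vectors $\bar\nu^t$ and $\bar\nu^{t'}$ have the same positive coordinates on $\mathcal D^*$. Then $\bar\nu^{t'}\to\bar\nu^{t+1}$, and $\bar\nu^{t+1},\dots,\bar\nu^{t'}$ is a cycle. ∎

**Corollary 1.** *Let Assumption A hold and let $z^*$ be an accumulation point. For each $i\in\mathcal D^*$, some $\nu\in\Lambda(z^*)$ satisfies $\zeta_i\omega_i\ge0$. The point $z^*$ is C-stationary if $|\mathcal D^*|\le1$ or if MPEC-LICQ holds at $z^*$.*

*Proof.* Take $\nu\to\nu'$ in a cycle. If $\zeta_i\omega_i<0$, say $\zeta_i<0<\omega_i$, then $\zeta_i'\ge0$. So some point of the segment $[\nu,\nu']\subseteq\Lambda(z^*)$ has $\zeta_i=0$. This proves the first claim and settles the case $|\mathcal D^*|\le1$. Under MPEC-LICQ the multiplier is unique, so it is related to itself. ∎

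## 4. A limit that is neither C- nor A-stationary.

Fix an integer $p\ge5$ and $\rho\in(2/3,1)$, and put

$$
\theta=\frac{3\rho-2}{4p},\qquad\varepsilon=\frac{\theta^2}{5}.
$$

We use $m=2p$ pairs, labelled $a_j$ and $b_j$ with $j$ taken modulo $p$. Define vectors $v^k\in\mathbb R^{2m}$, periodic in $k$, by the following table.

| $k-j \pmod p$ | $-3$ | $-2$ | $-1$ | $0$ | $1,\dots,p-4$ |
|---|---|---|---|---|---|
| $v^k_{a_j}$ | $(3,0)$ | $(0,0)$ | $(\rho,\rho)$ | $(1,0)$ | $(3,0)$ |
| $v^k_{b_j}$ | $(0,0)$ | $(3,3)$ | $(\rho,\rho)$ | $(1,0)$ | $(3,0)$ |

The iterates will be shrinking multiples of the $v^k$. A pair at the origin has a void product constraint and can jump into the open quadrant. Its later return to an axis forces the whole vector to contract. The pairs take turns in doing this.

Let $Z_j$ be the set of pairs whose $w$-coordinate vanishes in $v^j$. It consists of all pairs except $a_{j+1},b_{j+1},b_{j+2}$. Define

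$$
\varphi_j(u)=-y_{a_j}-w_{a_j}-y_{b_j}+\theta\sum_{i\in Z_j}w_i+\varepsilon\max_{i\ne a_j,b_j}\|u_i-y_{a_j}v_i^j\| \tag{7}
$$

and $\varphi=\max_j\varphi_j$.

At $v^k$ with $k\not\equiv j$, the first three terms of (7) sum to at most $-3\rho\le-2-20\theta$. The fourth term is at most $5\theta$, and the last is at most $9\varepsilon\le\theta$. Therefore

$$
\varphi_k(v^k)=-2,\qquad\varphi_j(v^k)\le-2-14\theta\quad(j\not\equiv k). \tag{8}
$$

With $x=(x_0,\tilde x)\in\mathbb R\times\mathbb R^m$, the example is

$$
\min\ f(x,y)\quad\text{s.t.}\quad\varphi(y,\tilde x+y)\le x_0,\quad\tilde x+y-w=0,\quad0\le w\perp y\ge0. \tag{E}
$$

Here $f$ is any twice continuously differentiable function with $\nabla f(0)=e(x_0)$, for instance $x_0$ or $x_0+\frac12\|(x,y)\|_2^2$. Since $\varphi$ is a maximum of finitely many linear forms, (E) is an instance of (P) with $M=I$.

**Proposition 1.** *MPEC-MFCQ holds at every feasible point of (E). The origin has a feasible direction of first-order descent and is neither C- nor A-stationary. The shortest cycle in $\Lambda(0)$ has length $p$.*

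*Proof.* Because of the variable $\tilde x$, the gradients of the equations and of the coordinates of $u$ are linearly independent. Given any $du$, take $d\tilde x=dw-dy$ and $dx_0$ large. This direction preserves the equations and strictly decreases all inequality constraints of $L$. So both versions of MPEC-MFCQ hold.

At $y=(1,\dots,1)$, $w=0$ we have $\varphi\le-2+3\varepsilon<0$. This gives a feasible descent ray from the origin.

All pairs are biactive at the origin, and

$$
\Lambda(0)=\partial\varphi(0)=\operatorname{conv}\bigcup_j\partial\varphi_j(0).
$$

Write $\nu\in\Lambda(0)$ as a convex combination of elements of the sets $\partial\varphi_j(0)$, with weights $c_j$. A subgradient of the last term in (7) has $y$-components of size at most $3\varepsilon$ and $w$-components of size at most $\varepsilon$. Hence

$$
\begin{gathered}
\zeta_{a_j},\ \zeta_{b_j}\le-c_j+3\varepsilon,\\
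|\omega_{a_j}+c_j-\theta(1-c_{j-1})|\le\varepsilon,\qquad
|\omega_{b_j}-\theta(1-c_{j-1}-c_{j-2})|\le\varepsilon.
\end{gathered}\tag{9}
$$

Some weight satisfies $c_j\ge1/p>4\theta$, and then $\zeta_{a_j},\omega_{a_j}<0$. So the origin is not A-stationary.

Now let $\nu\to\nu'$ in $\Lambda(0)$, with weights $c$ and $c'$, and let $c_j'\ge1/p$. Then $\zeta'_{a_j},\zeta'_{b_j}<0$, so (3) gives $\omega_{a_j},\omega_{b_j}\le0$. By (9),

$$
c_j\le1-c_{j-1}-c_{j-2}\le\varepsilon/\theta,\qquad
\theta(1-c_{j-1})\le c_j+\varepsilon\le2\varepsilon/\theta.
$$

Thus $c_{j-1}\ge3/5$.

Fix weights for each member of a cycle. By what we have shown, each member has a unique index of weight at least $3/5$, and this index increases by one from each member to the next. The length of the cycle is therefore a multiple of $p$. In particular, the origin is not C-stationary.

Finally, let $n^j\in\Lambda(0)$ be the gradient of the first four terms of (7). Its positive components are $w$-components of pairs in $Z_j$. The negative components of $n^{j+1}$ belong to $a_{j+1},b_{j+1}\notin Z_j$. So $n^1,\dots,n^p$ is a cycle. ∎

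**Lemma 4.1.** *Let $\bar u\ge0$, $\tau\ge0$, and $0<\bar w_i\le\bar y_i$ for $i=a_j,b_j$. For these two pairs put $Y_i=\bar y_i+\tau/\bar w_i$. Define $u^+$ by*

$$
u^+_{b_j}=(Y_{b_j},0),\qquad u_i^+=Y_{a_j}v_i^j\quad(i\ne b_j).
$$

*If $u_i\in T(\bar u_i,\tau)$ for all $i$, then $\varphi_j(u)-\varphi_j(u^+)\ge\varepsilon\|u-u^+\|$.*

*Proof.* Write $a,b$ for $a_j,b_j$. We have $\varphi_j(u^+)=-Y_a-Y_b$. Put $t=Y_a-y_a$. By (1), $0\le w_a\le t$, so $\|u_a-u_a^+\|=t$. Also $y_b\le Y_b$.

In the difference $\varphi_j(u)-\varphi_j(u^+)$, the linear terms of pair $a$ contribute $t-(1-\theta)w_a\ge\theta t$. Those of pair $b$ contribute $Y_b-y_b+\theta w_b\ge\theta\|u_b-u_b^+\|$. The other linear terms are nonnegative. The last term of (7) is at least

$$
\varepsilon\max_{i\ne a,b}\|u_i-u_i^+\|-3\varepsilon t.
$$

Since $\theta\ge4\varepsilon$, the sum is at least $\varepsilon\|u-u^+\|$. ∎

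Let $\eta>0$ be a small constant with $\rho+3\eta<1$. For $s>0$, let $U(s)$ be the set of points such that

- $\tilde x=w-y$ and $5s<x_0<6s$;
- $\rho s<w_i<y_i<(\rho+\eta)s$ for $i=a_1,b_1$;
- all other coordinates of $u$ lie in $(7s,8s)$.

On this set $\varphi(u)\le(16p\theta+24\varepsilon)s<4.1s$. So $U(s)$ is a nonempty, relatively open subset of $\mathcal G$.

Given $z^0\in U(s)$ and $\tau_k=\xi^k\tau_0$, we define a sequence that will turn out to be the run of the algorithm. Put $s_0=s$. Let $u^{k+1}$ be the point $u^+$ of Lemma 4.1 for $\bar u=u^k$, $\tau=\tau_k$ and $j=k+1$. Put

$$
s_{k+1}=y^{k+1}_{a_{k+1}},\qquad x_0^{k+1}=\varphi(u^{k+1}),\qquad\tilde x^{k+1}=w^{k+1}-y^{k+1}.
$$

For $k\ge1$, the pairs $a_{k+1}$ and $b_{k+1}$ of $u^k$ both equal $(\rho s_k,\rho s_k)$. So the definition makes sense, and

$$
u^{k+1}=s_{k+1}v^{k+1},\qquad s_{k+1}=\rho s_k+\frac{\tau_k}{\rho s_k}\qquad(k\ge1). \tag{10}
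$$

The vector $u^1$ differs from $s_1v^1$ at most in the coordinate $y_{b_1}$. Below, constants in $O(\cdot)$ are independent of $k$, $s$, $\eta$, $\delta_0$ and $z^0$.

**Lemma 4.2.** *Let $\eta$ be small enough, $\xi\le\rho^2$ and $0\le\tau_0\le\eta s^2$. Then the following hold for all $k\ge0$.*

(1) *$\tau_k\le\eta s_k^2$, and both $s_{k+1}$ and $y^{k+1}_{b_{k+1}}$ lie in $[\rho s_k,(\rho+3\eta)s_k]$.*

(2) *At $u^{k+1}$ the maximum defining $\varphi$ is attained only by $\varphi_{k+1}$. Moreover, $x_0^{k+1}=(-2+O(\eta))s_{k+1}$ and $\|z^k\|\le8s_k$.*

(3) *$u_i^{k+1}\in T(u_i^k,\tau_k)$ for all $i$. For $i\ne a_{k+1},b_{k+1}$ the product constraint is inactive, unless $\tau_k=0$ and either $u_i^k=0$ or $w_i^k=w_i^{k+1}=0<y_i^k$.*

(4) *Every $z\in L$ with $u_i\in T(u_i^k,\tau_k)$ for all $i$ satisfies*

$$
x_0-x_0^{k+1}\ge\tfrac12\varepsilon\|z-z^{k+1}\|. \tag{11}
$$

*Proof.* (1) Suppose that $\tau_k\le\eta s_k^2$. Both numbers in question lie between $\rho s_k$ and $(\rho+\eta+\eta/\rho)s_k\le(\rho+3\eta)s_k$. Then $\tau_{k+1}\le\rho^2\eta s_k^2\le\eta s_{k+1}^2$, and induction applies.

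(2) This follows from (8), (10) and $\|u^1-s_1v^1\|\le3\eta s$.

(3) The pairs $a_{k+1},b_{k+1}$ move to a vertex of their sets $T$. For $k=0$, every other pair satisfies $y_i^1/y_i^0+w_i^1/w_i^0\le6/7$, so its product constraint is inactive. For $k\ge1$, the table leaves three possibilities for such a pair.

- It starts at the origin.
- It starts and ends on the axis $w=0$.
- It moves from $(3s_k,3s_k)$ to $(\rho s_{k+1},\rho s_{k+1})$.

In the first two cases the product constraint reads $0\le\tau_k$ at the new point. In the third it is inactive, because $2\rho s_{k+1}<3s_k$.

(4) By part (2) and Lemma 4.1,

$$
x_0-x_0^{k+1}\ge\varphi_{k+1}(u)-\varphi_{k+1}(u^{k+1})\ge\varepsilon\|u-u^{k+1}\|.
$$

Also $\|\tilde x-\tilde x^{k+1}\|\le2\|u-u^{k+1}\|$. This gives (11). ∎

Inequality (11) says that $z^{k+1}$ is a sharp solution of a linear program. Such solutions are unchanged by small perturbations of the objective, an idea found in Mangasarian and Meyer [11]. The Lagrangian Hessians are unbounded in this example, so they need a separate estimate. Let $E_i$ be the Hessian of $y_iw_i$.

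**Assumption B.**

(1) $H^k=\tilde H^k+\sum_i\hat\lambda_i^kE_i$, where the $\tilde H^k$ are symmetric with a given bound on their norms. Here $\hat\lambda^0=0$, and for $k\ge1$ either $\hat\lambda^k=0$ or $\hat\lambda^k=\lambda^{k-1}$.

(2) If $\tau_0=0$ and multipliers are used in (1), they obey the following convention. A product constraint with zero gradient has multiplier zero. If a product constraint and a bound have oppositely directed gradients, at most one of them has a positive multiplier.

The choice $\hat\lambda^k\equiv0$ gives the bounded matrices assumed in [5]. The choice $\tilde H^k=\nabla^2f(z^k)$, $\hat\lambda^k=\lambda^{k-1}$ gives the Lagrangian Hessian. Condition (2) is met by a QP solver with a linearly independent working set, as assumed in [4].

**Lemma 4.3.** *Let Assumption B and the hypotheses of Lemma 4.2 hold. Suppose that all $\tilde H^k$ are positive semidefinite or that $\delta_0$ is small enough. If $\eta$ and then $s$ are small enough and $\delta_0\le\delta_k\le2\delta_0$ for all $k$, then $d^k=z^{k+1}-z^k$ is the only KKT point of (QP$_k$). Its multipliers satisfy*

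$$
\lambda_i^k\le3/s_k\quad(i=a_{k+1},b_{k+1}),\qquad\lambda_i^k=0\quad\text{otherwise}, \tag{12}
$$

*where for $\tau_0=0$ they are chosen as in Assumption B(2).*

*Proof.* Take $16s\le\delta_0$. By Lemma 4.2, $d^k$ is feasible and lies strictly inside the trust region.

We use induction on $k$. By (12) for $k-1$, a coefficient $\hat\lambda_i^k$ can be nonzero only if $k\ge1$ and $i\in\{a_k,b_k\}$. For these pairs,

$$
\hat\lambda_i^k\le\frac3{s_{k-1}},\qquad w_i^k=w_i^{k+1}=0,\qquad
\rho s_{k-1}\le y_i^k\le s_{k-1}\le3s_{k+1}=y_i^{k+1}. \tag{13}
$$

Let $z-z^k$ be any KKT point of (QP$_k$), and put $\Delta z=z-z^{k+1}$. Since $d^k$ is feasible,

$$
\begin{aligned}
0&\ge\big(g^k+H^k(z-z^k)\big)^T\Delta z\\
&=(x_0-x_0^{k+1})+\big(g^k-e(x_0)+\tilde H^kd^k\big)^T\Delta z+\Delta z^T\tilde H^k\Delta z\\
&\qquad+\sum_i\hat\lambda_i^kw_i\,(2y_i-y_i^k-y_i^{k+1}).
\end{aligned}
$$

The first term is at least $\frac12\varepsilon\|\Delta z\|$ by (11). The second is $O(s)\|\Delta z\|$. The third is nonnegative if $\tilde H^k$ is positive semidefinite, and it is $O(\delta_0)\|\Delta z\|$ in any case.

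For a pair in the last sum, the product constraint gives $w_i\le\tau_k/y_i^k$. Hence $0\le\hat\lambda_i^kw_i\le5\eta$ by (13) and Lemma 4.2(1). Also $2y_i-y_i^k-y_i^{k+1}\ge2(y_i-y_i^{k+1})$ by (13). So the sum is at least $-20\eta\|\Delta z\|$. Under the stated smallness conditions these estimates force $\Delta z=0$.

To prove (12), restrict (4) to the subspace $\tilde x=w-y$, with coordinates $(x_0,u)$. There $L$ is the epigraph of $\varphi$. By Lemma 4.2(2),

$$
\nu^k=(1+O(s))\,n+O(s)+\sum_i\hat\lambda_i^kE_id^k,\qquad n\in\partial\varphi_{k+1}(u^{k+1}).
$$

By (13), the last sum has zero $y$-components and nonnegative $w$-components.

For $i=a_{k+1},b_{k+1}$ we have $y_i^{k+1}>0$. So $\lambda_i^kw_i^k=-\zeta_i^k\le2$, and $\lambda_i^k\le2/(\rho s_k)\le3/s_k$.

For any other pair, Lemma 4.2(3) and Assumption B(2) give $\lambda_i^k=0$, except possibly when $\tau_k=0$ and $w_i^k=w_i^{k+1}=0<y_i^k$. In that case $i\in Z_{k+1}$, so $\omega_i^k\ge\theta-\varepsilon-O(s)>0$. The bound $w_i\ge0$ then has a positive multiplier, and Assumption B(2) again gives $\lambda_i^k=0$. ∎

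**Theorem 4.4.** *Let $\beta>\max\{4/9,\xi\}$ and $p\ge5$, and choose $\rho$ with $\max\{4/9,\xi\}<\rho^2<\beta$. Apply Algorithm 2.1 to (E) under Assumption B. Let $\delta_0>0$ be arbitrary if all $\tilde H^k$ are positive semidefinite, and sufficiently small otherwise.*

*There is $\eta>0$ such that the following holds for all sufficiently small $s>0$, all $\tau_0\in[0,\eta s^2]$ and all $z^0\in U(s)$. Every subproblem has a unique KKT point, every trial point is accepted, the trust region is never active and restoration is never entered. The iterates converge R-linearly to the origin. There MPEC-MFCQ holds, C- and A-stationarity fail, and the shortest cycle has length $p$.*

*If $f=x_0$ and $\tilde H^k\equiv0$, the conclusion holds for every $s>0$ and $\delta_0\ge16s$.*

*Proof.* By Lemma 4.3 and induction, it suffices to show that each $d^k$ passes Step 2 and that $\delta_k=2\delta_0$ for $k\ge1$.

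For $k\ge1$, the nonzero products $y_i^kw_i^k$ are $\rho^2s_k^2$, $\rho^2s_k^2$ and $9s_k^2$. Since $\tau_{k-1}\le\eta s_k^2/\rho^2$,

$$
h^k=(9+2\rho^2+O(\eta))s_k^2,\qquad h^{k+1}/h^k=\rho^2+O(\eta)<\beta \tag{14}
$$

for small $\eta$. Also $h^0\ge48s^2$ and $h^1\le11s^2$, so $h^1<\beta h^0$. Thus $h^{k+1}\le\beta h^j$ for all $j\le k$, and $h^{k+1}\le\beta\bar h$. Every trial point passes the tests (2).

By (13), $\hat\lambda_i^k(d^k)^TE_id^k=0$ for all $i$. Hence both $\Delta q$ and $\Delta f$ equal $x_0^k-x_0^{k+1}+O(s_k^2)$.

For $k=0$ we have $x_0^0-x_0^1\ge5s$. So $\Delta f\ge\sigma\Delta q>0$ for small $s$, the step is accepted and the radius is doubled. For $k\ge1$,

$$
x_0^k-x_0^{k+1}=(-2(1-\rho)+O(\eta))s_k. \tag{15}
$$

So $\Delta q<0$, the step is accepted and the radius is unchanged.

Finally, $\|z^k\|\le8(\rho+3\eta)^ks$, and Proposition 1 describes the limit. If $f=x_0$ and $\tilde H^k\equiv0$, the errors $O(s)$ and $O(s_k^2)$ above vanish, and only $16s\le\delta_0$ is needed. ∎

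With $\hat\lambda^k\equiv0$ the run satisfies the standard assumptions of [5]. Hence Theorem 3.9(2) of [5] fails already for $m=10$, and it remains false if strong stationarity is replaced by C- or A-stationarity. For the linear objective, any prescribed $\tau_0$ is covered by taking $s$ and $\delta_0$ large. There is no conflict with [7], since the violations (14) are not $o(\tau_k)$.

## 5. Sharpness of the cyclic condition.

We now use the pairs $a_j,b_j$ to drive additional pairs through a prescribed cycle. Let $J$ be a finite set of new pairs. Let $Q\subset\mathbb R^{2|J|}$ be a polytope whose interior contains a cycle $\nu^1,\dots,\nu^p$ on $J$. Superscripts are read modulo $p$ and called *phases*. By repeating the cycle we may assume $p\ge5$.

Whenever $\nu_\alpha^j=0$ and $\nu_{\bar\alpha}^{j-1}\le0$, replace $\nu_\alpha^j$ by a small negative number. The result is still a cycle in the interior of $Q$, and it satisfies

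$$
\nu_\alpha^j=0\ \Longrightarrow\ \nu_{\bar\alpha}^{j-1}>0,\qquad\quad
\nu_\alpha^j<0\ \Longrightarrow\ \nu_{\bar\alpha}^{j-1}\le0. \tag{16}
$$

We first treat one pair of $J$ and drop its index, so that $u=(y,w)$ and $\nu^j=(\zeta^j,\omega^j)$. Phase $j$ has

- *type I* if $\nu^j\ge0$;
- *type II* if $\zeta^j\omega^j<0$;
- *type III* if $\nu^j\le0$ and $\nu^j\ne0$.

For a parameter $\kappa\in(0,1]$, define directions $r^j=(r_y^j,r_w^j)$ as follows.

(a) If $\nu^{j+1}<0$, put $r^j=(|\omega^{j+1}|,|\zeta^{j+1}|)$.

(b) If $\nu^j<0$ and phase $j+1$ has type II, put $r_\alpha^j=\kappa$ and $r_{\bar\alpha}^j=1$, where $\nu_\alpha^{j+1}<0$.

(c) Otherwise, put $r_\alpha^j=0$ if $\nu_\alpha^j>0$, and $r_\alpha^j=1$ if $\nu_\alpha^j\le0$.

By (16), in all cases $r_\alpha^j=0$ exactly when $\nu_\alpha^j>0$. For $\varepsilon_1>0$ put

$$
\psi_j(u;s)=(\nu^j)^Tu+
\begin{cases}
\varepsilon_1\|u-sr^j\|&\text{for type I},\\
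\varepsilon_1|r_w^jy-r_y^jw|&\text{for types II and III}.
\end{cases}
$$

**Lemma 5.1.** *Let $\rho\in(2/3,1)$, $0<\xi\le\rho^3$ and $\tau_k=\xi^k$. One can choose $\kappa$ so that, for every $\varepsilon_1>0$, there are a constant $K$ and a neighborhood $V$ of $r^0$ in $\mathbb R_+^2$ with the following property. Let $u^0\in V$, $s_0=1$ and $\rho s_k\le s_{k+1}\le s_k$. Then each of the successive problems*

$$
\min\{\psi_k(u;s_k)\mid u\in T(u^{k-1},\tau_{k-1})\},\qquad k\ge1, \tag{17}
$$

*has a unique solution $u^k$, and $\|u^k\|\le Ks_k$. In phases of type I the optimal value is zero.*

*Proof.* **Part A: the solutions.** Suppose that $u^{k-1}$ is a positive multiple of $r^{k-1}$.

For type I, $\psi_k\ge0$ on $\mathbb R_+^2$, with equality only at $s_kr^k$. If $r_\alpha^k>0$, then $\nu_\alpha^k=0$, so $u_{\bar\alpha}^{k-1}=0$ by (16). Hence $s_kr^k$ satisfies the product constraint strictly and is the unique solution.

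For type II, say $\zeta^k<0<\omega^k$, we have $w^{k-1}>0$ by (16), and $r^k=(1,0)$. The unique solution is the vertex $(y^{k-1}+\tau_{k-1}/w^{k-1},0)$.

For type III, the normal $n=(w^{k-1},y^{k-1})$ of the product constraint is a positive multiple of $-\nu^k$. This follows from (a) if $\nu^k<0$, and from (16) if $\nu^k$ has a zero component. So the linear term is minimal exactly where the product constraint is active. The second term of $\psi_k$ selects the unique such point on the ray through $r^k$.

In types II and III, therefore, $u^k$ is the largest feasible multiple of $r^k$.

These descriptions remain valid for $k=1$ when $u^0$ is merely close to $r^0$. This is clear for type II. For type I it follows from strict feasibility, uniformly for $s_1\in[\rho,1]$. For type III, write $\nu^1=-cn+c'(r_w^1,-r_y^1)$. The two vectors form a basis, since $n^Tr^1>0$. At $u^0=r^0$ we have $c>0$ and $c'=0$. Nearby, $c>0$ and $|c'|<\varepsilon_1$, which gives the same description of the unique solution.

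Thus $u^k=t_kr^k$ with $t_k>0$ for all $k\ge1$, and $t_1$ stays in a compact subset of $(0,\infty)$. If phase $k+1$ has type I, we take $t_{k+1}=s_{k+1}$. Otherwise (1) gives

$$
t_{k+1}=\chi_kt_k+\chi_k'\frac{\tau_k}{t_k},\qquad
\chi_k'=\frac1{r_w^kr_y^{k+1}+r_y^kr_w^{k+1}},\qquad
\chi_k=r_y^kr_w^k\chi_k'. \tag{18}
$$

The denominator is positive by (16), and the coefficients are periodic in $k$.

**Part B: the bound.** Put $S_k=t_k+\tau_k/t_k$. In a step (18) we have $\tau_{k+1}/t_{k+1}\le\xi t_k/\chi_k'$. Hence

$$
S_{k+1}=O(S_k). \tag{19}
$$

In a phase of type I, $S_k\le2s_k$, because $\tau_k\le\rho^{2k}\le s_k^2$. If such a phase exists, it recurs every $p$ steps, and (19) gives $S_k=O(s_k)$.

Assume from now on that there is no phase of type I. It suffices to show $t_k=O(\rho^k)$. If phase $k\ge1$ has type III, then $\chi_k>0$ and $t_{k+1}\ge2(\chi_k\chi_k'\tau_k)^{1/2}$. Therefore

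$$
\tau_{k+1}/t_{k+1}=O(\xi^{k/2})\qquad\text{if phase }k\text{ has type III}. \tag{20}
$$

If all phases have type II, the directions alternate between $(1,0)$ and $(0,1)$. Then $t_{k+1}=\tau_k/t_k$, so $t_{k+2}=\xi t_k$ and the bound follows.

If all phases have type III, then $t_{k+1}\le\chi_kt_k+O(\xi^{k/2})$. The arithmetic-geometric mean inequality gives

$$
\chi_k\le\frac12\left(\frac{r_y^kr_w^k}{r_y^{k+1}r_w^{k+1}}\right)^{1/2}.
$$

So the product of the $\chi_k$ over a period is at most $2^{-p}$. Since $\max\{1/2,\sqrt\xi\}<\rho$, we get $t_k=O(\rho^k)$.

If both types occur, discard a bounded number of initial steps and divide the rest into *rounds*. A round consists of a maximal run $k,\dots,k+l-1$ of type II followed by a maximal run $k+l,\dots,k'-1$ of type III. By (20), $\tau_k/t_k=O(\xi^{k/2})$. We claim that, for small $\kappa$,

$$
t_{k'}\le\xi^{(k'-k)/3}t_k+O(\xi^{k/2}). \tag{21}
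$$

*Case A: $k'=k+l+1$.* The vector $\nu^{k+l}$ has a zero component, because it has type III and follows a phase of type II. So $r^{k+l}=(1,1)$ by (c). Now (18) gives

$$
t_{j+1}=\tau_j/t_j\quad(k\le j<k+l),\qquad t_{k'}=t_{k+l}+\tau_{k+l}/t_{k+l}.
$$

One of the last two summands equals $\xi^{\lceil l/2\rceil}t_k$, and the other is at most $\tau_k/t_k$. Since $\lceil l/2\rceil\ge(l+1)/3$, (21) follows.

*Case B: $k'\ge k+l+2$.* By (16), $\nu^{k'-1}<0$, so rule (b) applies. Up to symmetry, $r^{k'-1}=(\kappa,1)$ and $r^{k'}=(1,0)$. By (18) and (20),

$$
t_{k'}=\kappa t_{k'-1}+\tau_{k'-1}/t_{k'-1}\le\kappa t_{k'-1}+O(\xi^{k/2}).
$$

The directions $r^k,\dots,r^{k'-2}$ do not involve $\kappa$, and $\chi'_{k'-2}\le1/r_y^{k'-2}$. Hence $t_{k'-1}\le K_0S_k$ with $K_0$ independent of $\kappa$. Choose $\kappa$ with $\kappa K_0\le\xi^{p/3}$. Since $k'-k\le p$ and $S_k=t_k+O(\xi^{k/2})$, we obtain (21).

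Dividing (21) by $\xi^{k'/3}$ and summing over rounds shows that $t_k=O(\xi^{k/3})$ at the beginning of each round. The same bound holds for $S_k$ there, and by (19) it extends to all $k$. Finally, $\xi^{1/3}\le\rho$. ∎

**Theorem 5.2.** *Let $\beta>\max\{4/9,\xi^{2/3}\}$, and let $Q\subset\mathbb R^{2|J|}$ be a polytope whose interior contains a cycle on $J$. There is an MPLCC with a linear objective and $M=I$, whose pairs include $J$, with the following properties.*

(1) *MPEC-MFCQ holds at every feasible point.*

(2) *The origin is feasible, and the projection of $\Lambda(0)$ onto the pairs in $J$ equals $Q$.*

(3) *For suitable $\tau_0,\delta_0>0$ and $H^k\equiv0$, Algorithm 2.1 converges to the origin from a nonempty relatively open subset of $\mathcal G$. Every subproblem has a unique solution, every trial point is accepted, and Assumption A holds.*

*Proof.* Choose $\rho$ with $\max\{4/9,\xi^{2/3}\}<\rho^2<\beta$. Take the $2p$ pairs of Section 4, collected in a vector $u_C$, together with the pairs in $J$. For $i\in J$, let $\psi_{ij}$ and $V_i$ be given by Lemma 5.1. Define

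$$
\Phi_j(u)=\varphi_j(u_C)+\sum_{i\in J}\psi_{ij}(u_i;\eta y_{a_j}),\qquad
\Phi_*(u)=\max_{\nu\in Q}\nu^Tu_J-3\sum_jy_{a_j}.
$$

The program is (E) with $f=x_0$ and with $\varphi$ replaced by $\Phi=\max\{\Phi_1,\dots,\Phi_p,\Phi_*\}$. This is again a maximum of finitely many linear forms, and (1) follows as in Proposition 1.

We have $\Lambda(0)=\partial\Phi(0)$, the convex hull of the subdifferentials of the pieces. The set $\partial\Phi_*(0)$ projects onto $Q$. The projection of $\partial\Phi_j(0)$ lies within $O(\varepsilon_1)$ of the interior point $\nu^j$. Fixing $\varepsilon_1$ small, independently of $\eta$, gives (2).

For (3), take $s=1$, $\tau_0=\eta^2$ and $\delta_0=16$. Choose $(x_0^0,u_C^0)$ as in $U(1)$, choose $u_i^0$ in the relative interior of $\eta V_i$ for $i\in J$, and put $\tilde x^0=w^0-y^0$. For small $\eta$ we have $\Phi(u^0)<5$. So these points form a nonempty relatively open subset of $\mathcal G$.

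Let $u_C^k$ and $s_k$ be the sequences of Lemma 4.2. For $i\in J$, let $u_i^k$ be $\eta$ times the sequence of Lemma 5.1 started at $u_i^0/\eta$. By homogeneity, $u_i^k$ is the unique minimizer of $\psi_{ik}(\,\cdot\,;\eta s_k)$ over $T(u_i^{k-1},\tau_{k-1})$. Moreover, $\|u_J^k\|=O(\eta)s_k$.

Consider $\Phi_k$ on the product of the sets $T(u_i^{k-1},\tau_{k-1})$. Each summand is minimized at $u^k$. For $\varphi_k$ this is Lemma 4.1. A summand of type I is nonnegative for every value of $y_{a_k}$ and vanishes at $u^k$. The summands of types II and III do not depend on $y_{a_k}$. Equality in all summands forces first $u_C=u_C^k$ and then $u_J=u_J^k$. So $u^k$ is the unique minimizer of $\Phi_k$.

By (8), for $k\ge1$ and $j\not\equiv k$,

$$
\begin{aligned}
\Phi_k(u^k)&=(-2+O(\eta))s_k,\\
\Phi_j(u^k)&\le(-2-14\theta+O(\eta))s_k,\\
\Phi_*(u^k)&\le(-3+O(\eta))s_k.
\end{aligned}
$$

For small $\eta$ this gives $\Phi(u^k)=\Phi_k(u^k)$. Since $\Phi\ge\Phi_k$, the point $u^k$ is also the unique minimizer of $\Phi$. The corresponding step has norm less than $16$, so it is the unique solution of (QP$_{k-1}$).

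The pairs in $J$ add $O(\eta^2)s_k^2$ to $h^k$ and $O(\eta)s_k$ to $x_0^k$. Hence (14) and (15) remain valid. In the first iteration we still have $h^1<\beta h^0$ and $\Delta f=\Delta q>0$. Every trial point is therefore accepted, as in Theorem 4.4. Since $\|z^k\|=O(s_k)$, the iterates converge to the origin, and Assumption A holds. ∎

By Theorem 3.4, under Assumption A the projection of $\Lambda(z^*)$ onto any set of biactive pairs contains a cycle. For polytopes, this necessary condition differs from the sufficient condition of Theorem 5.2 only in that the latter asks for an interior cycle. As an application, Corollary 1 cannot be extended from one pair to two.

**Corollary 2.** *Let $\beta>\max\{4/9,\xi^{2/3}\}$ and $n\ge2$. There is a program as in Theorem 5.2 with $|J|=n$ such that every $\nu\in\Lambda(0)$ satisfies $\zeta_i\omega_i\ge0$ for at most one $i\in J$.*

*Proof.* For $0\le t\le n+1$ and $i=1,\dots,n$, put

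$$
\nu_i(t)=\big(t-i-\tfrac14,\ i-t-\tfrac14\big).
$$

All pairs of $\nu(0)$ have signs $(-,+)$, and all pairs of $\nu(n+1)$ have signs $(+,-)$. These two vectors form a cycle. It lies in the interior of the polytope $Q$ of points within distance $1/8$ of the segment joining them.

If $\|\nu-\nu(t)\|\le1/8$ and $\zeta_i\omega_i\ge0$, then $|t-i|\le3/8$. This holds for at most one $i$. Now apply Theorem 5.2. ∎

Two questions are left open. We have not decided which polytopes can occur when all their cycles meet the boundary. Also, Theorem 3.4 does not cover runs in which the trust region is active infinitely often or $H^kd^k$ does not tend to zero, and the latter can happen with the exact Lagrangian Hessian.
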